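\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{On the Landscape of Non-linear Sparse Networks under Rewiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed sparsity mask can create spurious valleys, and dynamic sparse training tries to escape them by rewiring under a budget of non-zero weights. We determine how large this budget must be. Suppose a network of width $P$ is to reach a better one of width $p$, where both have at most $s$ first-layer weights and depend on $m$ linear features of the input. For $m\ll p\le P\ll mp$, the threshold is $(1+o(1))smp/P$. Below it, there is a scalar target on standard Gaussian inputs for which every path must return to the loss of the trivial predictor, whatever the activation, the depth and the size of the later layers. Above it, a two-branch network has a path without any barrier, for all data. For linear networks the threshold is half as large, and the corresponding valleys occur in one-hidden-layer networks with any non-constant Lipschitz activation. Finally, we compute the limiting landscape for random quadratic targets. It has many spurious valleys, which survive up to a constant density.
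\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Lin, Sun and Zhang \cite{lin} asked which sparse networks keep the benign landscape of dense ones. They proved positive results for a dense final layer, and built a spurious valley for a small mask that is sparse in both layers. Their example supports the experiments of Evci et al.\ \cite{evci19}, who could join a poor sparse solution to a good one by a nearly decreasing path only after lifting the sparsity constraint.

A valley of one mask, however, may disappear when a few connections are moved. Dynamic sparse training relies on this: it prunes and regrows connections while keeping their number small \cite{bellec,rigl,mocanu}. To know whether sparsity itself harms the landscape, we have to study all masks of a given size together. How many weights must be available at one time for a sparse network to reach a better sparse network? Can width, depth or non-linearity replace them?

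\paragraph{Main contribution}
As in the sparse-dense networks of \cite{lin}, we constrain the first layer and leave the rest free. The trained network has width $P$, and the better network, called the teacher, has width $p\le P$. Both have at most $s$ first-layer weights and depend on $m$ linear features of the input. The answer is governed by
\[
\Delta:=smp/P .
\]
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Target & Critical budget & Below the critical budget\\
\hline
Non-linear (Theorems \ref{thm:nl-up}, \ref{thm:nl-low}) & $(1+o(1))\Delta$ & loss must rise to $1-o(1)$\\
\hline
Linear (Theorems \ref{thm:lin-up}, \ref{thm:lin-low}) & $(\frac12+o(1))\Delta$ & loss must rise to $1-2\beta-o(1)$ at budget $\beta\Delta$\\
\hline
Random quadratic (Theorem \ref{thm:quad}) & constant density & explicit landscape with many valleys\\
\hline
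\end{tabular}
\caption{The first two rows are worst-case statements for $m\ll p\le P\ll mp$, normalized so that the zero predictor has loss $1$. The negative results hold for every architecture. The matching paths use two-branch networks and linear networks, respectively.}
\label{tab}
\end{table}

\begin{itemize}
\item Our main result is the sharp threshold $\Delta$ for non-linear networks. The obstruction needs only white inputs and one output, and nothing placed after the first layer can remove it. If $m,p,P$ are proportional, two networks of density $O(1/P)$ can be joined without a barrier only through networks of constant density.
\item For linear targets we obtain the threshold $\Delta/2$ and the height of the barrier at every smaller budget. The valleys occur in one-hidden-layer networks with the usual activations. They can capture most random sparse initializations (Theorem~\ref{thm:init}).
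\item For random quadratic targets we give one formula for the best loss attainable from each sparse first layer. Hence the phenomenon does not depend on a specially designed target.
\end{itemize}

\subsection{Related Work}

\paragraph{Landscape of neural networks}
Dense linear networks and sufficiently wide non-linear networks have no spurious valleys \cite{nguyen,venturi}. Paths are usually built by freeing redundant neurons and growing a second network in them \cite{freeman,kuditipudi,nguyen,venturi}. Our positive results use this idea and account for its cost in weights. The constant $1/2$ requires a further step, in which one neuron carries an old and a new feature simultaneously.

\paragraph{Sparse networks}
The closest theoretical works are \cite{lin} and that of Le, Riccietti and Gribonval \cite{le}, who gave conditions for the presence and absence of spurious valleys in two-factor matrix approximation. Both fix the support. Approximation results for random masks \cite{gadhikar} show that good sparse networks exist, but do not address the paths leading to them. The evidence in \cite{evci19,rigl} on escaping through additional connections is experimental.

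Our negative results rest on the fact that the row space of a sparse matrix cannot nearly contain two random subspaces. Exact containment is measured by the outer dimension of Paturi and Pudl\'ak; see \cite{dvir}. We need an approximate version that is uniform over arbitrarily large weights. We derive it from a covering bound for sparse row spaces, proved by the polynomial method for spherical codes \cite{dgs} and the rank bound for perturbed identity matrices \cite{alon}.

\subsection{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:lin} treats linear targets, Section~\ref{sec:nl} non-linear targets, and Section~\ref{sec:quad} random targets. Section~\ref{sec:con} concludes. Appendix~\ref{app:row} contains the two geometric lemmas, and the other appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation}
We write $\|W\|_0$ for the number of non-zero entries of $W$, $\|W\|$ for its operator norm, $\|W\|_F$ for its Frobenius norm, and $W^+$ for its pseudoinverse. All projections are orthogonal.

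\paragraph{Problem setup}
The data $(x,y)\in\R^d\times\R^{d_y}$ have finite second moments. A network of width $P$ is a function $f(x)=h(Wx)$ with $W\in\R^{P\times d}$. The measurable \emph{head} $h$ contains the biases, the first activation and all later layers. The loss and the \emph{oracle loss} are
\[
L(f)=\frac1{d_y}\E\|f(x)-y\|^2,\qquad
\ell(W)=\frac1{d_y}\E\big\|y-\E[y\mid Wx]\big\|^2 .
\]
Thus $L(f)\ge\ell(W)$ for every head. The network is \emph{$s$-sparse} if $\|W\|_0\le s$. It has \emph{rank $m$} if $f(x)=g(UWx)$ for some function $g$ and some $U\in\R^{m\times P}$. A linear network is $f(x)=UWx$, with $d_y=m$.

We use the notion of valley from \cite{lin,venturi}, on the union of all masks.

\begin{defn}[Spurious valley]
A spurious valley at budget $B$ is a connected component of a set of parameters $\{L\le\alpha,\ \|W\|_0\le B\}$ on which the infimum of $L$ exceeds its infimum over all $B$-sparse networks.
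\end{defn}

\begin{defn}[Trapped first layer]
A matrix $W_0$ is $(\alpha,\mu)$-trapped at budget $B$ if $\ell\ge\mu$ on every connected subset of $\{W:\ell(W)<\alpha,\ \|W\|_0\le B\}$ that contains $W_0$.
\end{defn}

Suppose $W_0$ is $(\alpha,\mu)$-trapped. Then so are its non-zero multiples. A connected set of networks projects to a connected set of first layers, so a network starting from $W_0$ cannot get below loss $\mu$ without reaching loss $\alpha$. In particular, an architecture has a spurious valley if it attains loss below $\alpha$ from a non-zero multiple of $W_0$, and loss below $\mu$ from some other $B$-sparse first layer.

We call the sizes \emph{$c$-admissible} if
\[
m\le cp,\qquad p\le P\le cmp,\qquad P\text{ divides }s .
\]
Our positive results contain the overhead $B_0:=4s+18sm^2/P$. For $c$-admissible sizes, $B_0\le22c\Delta$.

\section{Rewiring with Linear Targets}\label{sec:lin}

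We start with linear networks. Their dense landscape has no spurious valleys \cite{venturi}, so every valley is due to the budget.

\begin{thm}\label{thm:lin-up}
Let $3m\le p\le P$. For arbitrary data, consider an $s$-sparse linear network of width $P$ and an $s$-sparse linear teacher of width $p$ with smaller loss. There is a continuous path from the former to the teacher, padded with zero neurons and up to their order, on which the loss never exceeds its initial value and $\|W\|_0\le\Delta/2+B_0$.
\end{thm}

\begin{thm}\label{thm:lin-low}
Let $\beta\in(0,\frac12)$ and $\lambda,\eps\in(0,1)$. There is $c>0$ such that, for all $c$-admissible sizes, some centered Gaussian data with $y\sim\mathcal N(0,I_m)$ have the following properties:
\begin{enumerate}
\item[1)] an $s$-sparse linear network of width $p$ has zero loss;
\item[2)] an $s$-sparse linear network $(U_0,W_0)$ of width $P$ has loss $\lambda$;
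\item[3)] $W_0$ is $\big(1-2\beta-\eps,\ (1-\beta)\lambda-\eps\big)$-trapped at budget $\beta\Delta$.
\end{enumerate}
The condition number of the input covariance is bounded in terms of $\eps$, $\lambda$ and $P/m$.
\end{thm}

The proofs are in Appendix~\ref{app:lin}. In Theorem~\ref{thm:lin-low}, the input consists of a noisy view and a clean view of the target. Each view hides the target in a random $m$-dimensional subspace. A sparse layer can pass either view to the head, but it is too narrow to pass both. At budget $\beta\Delta$, it loses all but about $\beta m$ directions of one of the views. At the moment of switching, it has lost them in both.

The height $1-2\beta$ is sharp for small $\lambda$. Indeed, we may scale all but $(2\beta-o(1))m$ outputs to zero, apply Theorem~\ref{thm:lin-up} to the remaining ones, and then restore the others. As $c\to0$, the largest loss on this path is $1-2\beta(1-\lambda)+o(1)$.

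\subsection{Extensions}\label{sec:ext}

\paragraph{One-hidden-layer networks}
Let $\sigma$ be Lipschitz and non-constant, and choose $b$ with $\sigma'(b)\ne0$. By dominated convergence,
\begin{equation}\label{eq:linearize}
\frac{\sigma(\tau Wx+b)-\sigma(b)}{\tau\sigma'(b)}\longrightarrow Wx\quad\text{in }L^2\text{ as }\tau\to0,
\end{equation}
uniformly for $W$ in compact sets. Hence one-hidden-layer networks with biases approximate both networks of Theorem~\ref{thm:lin-low}, with the same supports. Taking $\lambda<1-2\beta$ and $\eps$ small, we obtain a spurious valley at budget $\beta\Delta$ for every $\beta<1/2$. They also approximate the whole path of Theorem~\ref{thm:lin-up}, so the barrier disappears at budget $\Delta/2+B_0$. If $s\ge mP$, counting the final-layer weights as well changes the budget only by $O(s)$.

\paragraph{Random initialization}
When the noisy features are redundant, a random sparse layer already lies in the valley.

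\begin{thm}\label{thm:init}
In the randomized construction for Theorem~\ref{thm:lin-low}, take $s=P=p=\kappa m$ for a fixed integer $\kappa\ge1/c$. There are constants $k$ and $D$ such that the following holds for all large $m$. Replace each input of the noisy view by $D$ copies. Let each neuron choose $k$ inputs independently and uniformly, with independent Gaussian weights. With probability at least $1-\eps$ over the construction and this first layer $W$, the best linear head has loss at most $\lambda+\eps$, and $W$ is trapped as in 3) at budget $\beta mP$.
\end{thm}

\section{Rewiring with Non-linear Targets}\label{sec:nl}

A linear network can change over one output at a time. A non-linear target may need all its features together, and this doubles the threshold. For the positive result we let the head hold the old and the new function side by side:
\begin{equation}\label{eq:branch}
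f(x)=(1-\tau)\,g_0(UWx)+\tau\,g_*(U'Wx),\qquad U,U'\in\R^{m\times P},\ \tau\in[0,1].
\end{equation}
The two branches share a first layer of width $P$.

\begin{thm}\label{thm:nl-up}
Let $3m\le p\le P$. Let $f_0=g_0(U_0W_0x)$ and $f_*=g_*(U_*W_*x)$ be $s$-sparse networks of rank $m$ and of widths $P$ and $p$. In \eqref{eq:branch}, there is a continuous path from $(W,U,\tau)=(W_0,U_0,0)$ to $(W,U',\tau)=(W_*,U_*,1)$, up to padding and ordering of the neurons, on which
\[
\|W\|_0\le\Delta+B_0\qquad\text{and}\qquad f=(1-\tau)f_0+\tau f_* .
\]
Hence, for all data and all convex losses, the loss never exceeds the larger of its two end values.
\end{thm}

No head can lower this budget, even if a barrier is allowed.

\begin{thm}\label{thm:nl-low}
Let $\beta,\eps\in(0,1)$ and $\lambda\in(\frac12,1)$. There is $c>0$ such that, for all $c$-admissible sizes and $x\sim\mathcal N(0,I_d)$ with $d=s(1+p/P)$, some bounded scalar function $y$ of $x$ with $|\E y^2-1|\le\eps$ has the following properties:
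\begin{enumerate}
\item[1)] an $s$-sparse network of rank $m$ and width $p$ has loss at most $1-\lambda+\eps$;
\item[2)] an $s$-sparse network of rank $m$ and width $P$, with first layer $W_0$, has loss at most $\lambda+\eps$;
\item[3)] $W_0$ is $(1-\eps,\ \lambda-\eps)$-trapped at budget $\beta\Delta$.
\end{enumerate}
\end{thm}

The proofs are in Appendix~\ref{app:nl}. The target is a sum of two oscillating radial functions, one for each view. Once a small fraction of the directions of a view is lost, nothing can be predicted about its summand. The barrier therefore keeps its full height up to the threshold.

For small $\eps$, Theorem~\ref{thm:nl-low} gives spurious valleys in ordinary networks with two hidden layers and any Lipschitz, non-affine activation, provided the second layer is wide enough. The first layer passes on $Wx$ by \eqref{eq:linearize}. The second can approximate any head in $L^2$, because some difference $\sigma(\cdot+a)-\sigma(\cdot)$ is bounded and non-constant, and such activations are universal in $L^2$ of any finite measure \cite{hornik}. The same two facts let these networks follow the path of Theorem~\ref{thm:nl-up} for this target to any accuracy.

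\section{Rewiring with Random Targets}\label{sec:quad}

We now draw the target at random. Let $x\sim\mathcal N(0,I_d)$ consist of $r$ blocks of size $p$, so that $d=rp$. Fix a symmetric $r\times r$ matrix $(a_{ij})$ with entries in $[0,1]$. Let $G\in\R^{d\times d}$ have independent centered Gaussian entries, of variance $a_{ij}/p^2$ in block $(i,j)$, and set
\[
y=x^\top Gx-\tr G .
\]
If $\Pi$ is the projection onto the row space of $W$, with diagonal blocks $\Pi_{ii}$, we call $t_i=\tr(\Pi_{ii})/p\in[0,1]$ the \emph{share} of block $i$.

\begin{thm}\label{thm:quad}
For all $r$ and $\eps>0$ there is $c>0$ such that, with probability tending to one as $p\to\infty$, every $W$ of any width with $\|W\|_0\le cd^2$ satisfies
\[
\Big|\ell(W)-\sum_{i,j}a_{ij}(1-t_it_j)\Big|\le\eps .
\]
\end{thm}

\begin{proof}
Put $S=(G+G^\top)/2$ and $\Phi(\Pi)=\sqrt2\|\Pi S\Pi\|_F$. Then $\E[y\mid Wx]=x^\top\Pi S\Pi x-\tr(\Pi S\Pi)$, so $\ell(W)=\Phi(I)^2-\Phi(\Pi)^2$. For fixed $\Pi$,
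\[
\E\Phi(\Pi)^2=\sum_{u,v}\mathrm{Var}(G_{uv})\big(\Pi_{uu}\Pi_{vv}+\Pi_{uv}^2\big)=\sum_{i,j}a_{ij}t_it_j+O(r/p).
\]
Moreover, $\Phi(\Pi)$ is a $(\sqrt2/p)$-Lipschitz function of independent standard Gaussians. By Gaussian concentration \cite{vershynin}, for fixed $\eta>0$ and large $p$, it is within $\eta$ of $(\sum a_{ij}t_it_j)^{1/2}$ except with probability $2e^{-\eta^2p^2/16}$.

Apply Lemma~\ref{lem:net} with $n=d$, $k=\lfloor cd^2\rfloor$ and $j=\lceil\delta^2d\rceil$. If $c$ is small in terms of $r,\eta,\delta$, the resulting set has at most $e^{\eta^2p^2/32}$ elements. With probability tending to one, the estimate then holds for all of them and for $I$, and also $\|S\|=O(\sqrt{r/p})$.

Every $W$ within the budget has $\|\Pi-\Pi_0\|_F^2\le2j+\delta^2d\le5\delta^2d$ for some $\Pi_0$ in the set. Replacing $\Pi$ by $\Pi_0$ changes $\Phi$ by at most $2\sqrt2\|S\|\|\Pi-\Pi_0\|_F=O(r\delta)$, and each share by $O(\sqrt r\delta)$. It remains to choose $\eta$ and $\delta$ small.
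\end{proof}

Thus a sparse layer decides only how much of each block to read. The reward is quadratic in these shares, and this creates valleys.

\begin{cor}\label{cor:quad}
Let $(a_{ij})$ be diagonal with entries $a_i\in[\frac12,1]$, and let $P=qp$ for an integer $1\le q<r$. For a set $T$ of $q$ blocks, let $W_T$ copy the coordinates of these blocks, and put $\ell_T=\sum_{i\notin T}a_i$. With probability tending to one, all $\binom rq$ matrices $W_T$ have $\ell(W_T)\le\ell_T+\eps$ and are $(\ell_T+\frac1{18}-\eps,\ \ell_T-\eps)$-trapped at budget $cd^2$. Without a budget, each is joined to a global minimizer of $\ell$ by a path on which $\ell\le\ell(W_T)+O(r/p)$.
\end{cor}

\begin{proof}
Let $u=\sum_{i\in T}(1-t_i)$ and $v=\sum_{i\notin T}t_i$. Since $\sum_it_i\le q$, we have $v\le u$. Theorem~\ref{thm:quad} gives the bound on $\ell(W_T)$ and, within the budget,
\[
\ell(W)\ge\ell_T+u/2-v^2-\eps .
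\]
Where $\ell<\ell_T+\frac1{18}-\eps$, the conditions $v\le\frac13$ and $u<\frac13$ are therefore equivalent. Each share is lower semicontinuous in $W$, because $\Pi$ is the increasing limit of $W^\top(WW^\top+\eta I)^{-1}W$ as $\eta\downarrow0$. So the first condition is closed and the second is open. Both hold throughout any connected set containing $W_T$, and there $\ell\ge\ell_T+u/2-u^2-\eps\ge\ell_T-\eps$.

Without a budget, rotate the rows of $W_T$ inside their span to eigenvectors of the block diagonal matrix $S$. Replace them one at a time by eigenvectors with larger absolute eigenvalues. During a replacement the other rows remain, so $\ell$ rises by at most $2\|S\|^2=O(r/p)$, and afterwards it is smaller than before. The last matrix is optimal by the Eckart--Young theorem.
\end{proof}

\subsection{Implications for Practice}
A dense final layer protects the landscape when the width exceeds the number of samples \cite{lin}. Our results concern the population loss, where the first layer needs care as well. The sparsity of the final model does not indicate how many weights its training needs: the overhead factor $mp/P$ can be arbitrarily large. Extra width reduces it in inverse proportion, while extra depth does not reduce it.

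The results concern continuous paths. A segment between two $(B/2)$-sparse matrices is $B$-sparse, so a discrete method with half the budget can escape only by a step that jumps across the barrier.

\section{Conclusion}\label{sec:con}
We found the number of weights at which rewiring can always reach a better sparse network, and showed that below it no choice of activation or later layers prevents spurious valleys. Random quadratic targets exhibit such valleys up to a constant density. It remains open to find the exact constants when $m$ is close to $p$, the sample size at which the non-linear valleys first appear, and the probability that practical mask updates jump over them.

\appendix

\section{Row Spaces of Sparse Matrices}\label{app:row}

\subsection{A Covering Bound}
Rounding the entries of $W$ does not approximate its row space, since $W$ may be nearly singular. We count row spaces directly.

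\begin{lemma}\label{lem:net}
Let $1\le j\le n\le k\le n^2$ be integers, let $0<\delta\le\frac13$, and put $u=n/(j\delta)$. There is a set of at most $(300\,n^2u\log u/k)^k$ projections of $\R^n$ with the following property. If $W$ has $n$ columns and $\|W\|_0\le k$, then the projection onto its row space equals $\Pi_0+E+F$, where $\Pi_0$ is in the set, $\rank\Pi_0=\rank W$, $\rank E\le2j$ and $\|F\|\le\delta$.
\end{lemma}

\begin{proof}
After deleting rows, $W$ has full row rank $\rho\le n$. Fix $\rho$ and a set of $k$ positions in an $n\times n$ array that contains the support. There are at most $(n+1)\binom{n^2}k\le(2en^2/k)^k$ choices. Call two of the resulting row spaces \emph{separated} if at least $j$ of their principal angles are at least $\delta$. We bound the size $J$ of a pairwise separated family.

Let $N=\lceil4(k/n)u\log u\rceil$. Using the Chebyshev polynomial $T_{2N}$, define a polynomial $\phi$ of degree $N$ by
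\[
\phi(\cos^2\theta)=\frac{T_{2N}(\cos\theta/\cos\delta)}{T_{2N}(1/\cos\delta)} .
\]
Then $\phi(1)=1$ and $|\phi|\le1$ on $[0,1]$. Since $\operatorname{arccosh}(1/\cos\delta)\ge\delta$ and $N\delta\ge1$, we have $|\phi(\cos^2\theta)|\le2e^{-2N\delta}\le e^{-N\delta}$ for $\theta\in[\delta,\pi/2]$.

Form the symmetric $J\times J$ matrix $\mathcal K$ whose entry for two spaces with principal angles $\theta_1,\dots,\theta_\rho$ is $\prod_i\phi(\cos^2\theta_i)$. Its diagonal entries are $1$, and the others have modulus at most $e^{-N\delta j}$.

Let the first space be the row space of $W$, and let $\Pi'$ project onto the second. The $\cos^2\theta_i$ are the eigenvalues of $(WW^\top)^{-1}W\Pi'W^\top$. If $\phi(z)=a\prod_{l=1}^N(z-z_l)$, the entry is therefore
\[
a^\rho\det(WW^\top)^{-N}\prod_{l=1}^N\det\big(W(\Pi'-z_lI)W^\top\big).
\]
The last product is a polynomial of degree at most $2Nn$ in at most $k$ entries of $W$. Hence
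\[
\rank\mathcal K\le D:=\binom{k+2Nn}k\le(25u\log u)^k .
\]
The inequality $(\tr\mathcal K)^2\le\rank(\mathcal K)\|\mathcal K\|_F^2$ gives $1/D\le1/J+e^{-2N\delta j}$. Since $u\ge3$, we have $e^{2N\delta j}\ge u^{8k}\ge2D$. Thus $J\le2D$.

Take a maximal separated family for each choice of rank and positions. Their union has the stated size. Every row space under consideration has fewer than $j$ angles $\ge\delta$ with some member of the same dimension. The non-zero singular values of the difference of the two projections are the non-zero sines of these angles, each taken twice. This gives $E$ and $F$.
\end{proof}

\subsection{Two Random Views}\label{app:views}
Let $R=s/P$, and split $\R^d$, $d=R(P+p)$, into $R$ \emph{slices} $\R^P\oplus\R^p$. The first summands form view 1, and the second summands form view 2. Let $G_1\in\R^{m\times P}$ and $G_2\in\R^{m\times p}$ be independent standard Gaussian matrices. Write $G_a=S_aQ_a$ with $S_a=(G_aG_a^\top)^{1/2}$, so that $Q_a$ has uniformly random orthonormal rows. With $Q=\operatorname{diag}(Q_1,Q_2)$, define
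\[
\Lambda=\frac{(Q,\dots,Q)}{\sqrt R},\qquad
W_0=\frac{([I_P,0],\dots,[I_P,0])}{\sqrt R},\qquad
W_*=\frac{([0,I_p],\dots,[0,I_p])}{\sqrt R}.
\]
Then $\Lambda\Lambda^\top=I_{2m}$, both $W_0$ and $W_*$ are $s$-sparse, and $\Lambda x=(Q_1W_0x,\,Q_2W_*x)$. Let $\iota_1,\iota_2$ be the two coordinate embeddings of $\R^m$ in $\R^{2m}$.

Given $\beta,\eps,\nu$ and $M\ge1$, say that $W\in\R^{P\times d}$ is \emph{blind to view $a$} if there are $Z\in\R^{d\times m}$ and a projection $H$ of $\R^m$ with
\begin{equation}\label{eq:blind}
WZ=0,\qquad\|Z\|\le M,\qquad\|\Lambda Z-\iota_aH\|\le\nu,\qquad\rank H\ge(1-\beta-\eps)m .
\end{equation}
The pairs $(Z,H)$ range over a compact set, so the set $\mathcal C_a$ of these $W$ is closed. Taking $Z=\Lambda^\top\iota_2$ and $H=I$ shows that $W_0\in\mathcal C_2$.

\begin{lemma}\label{lem:blind}
Let $\eps,\nu\in(0,1)$ and $0<\beta\le1-\eps$, and let the sizes be $(\eps/22)$-admissible. There is $M$, depending only on $\eps,\nu$ and $P/m$, such that with probability at least $1-3e^{-P/2}$, every $W\in\R^{P\times d}$ with $\|W\|_0\le\beta\Delta$ lies in $\mathcal C_1\cup\mathcal C_2$.
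\end{lemma}

\begin{proof}
Put $\gamma=\eps/11$ and $j=\lceil(\beta+4\gamma)m\rceil$. Admissibility gives $m\ge2/\gamma$, so $j\le(\beta+5\gamma)m\le m$. The number $\delta\in(0,\frac13)$ is chosen below. The event $\|G_1\|,\|G_2\|\le3\sqrt P$ has probability at least $1-2e^{-P/2}$ \cite{vershynin}. Call it $\mathcal E$.

\textbf{Step 1: one kernel.} Fix a $p$-dimensional subspace $V\subset\R^P\oplus\R^p$. We claim that on $\mathcal E$, outside an event of probability at most $e^{36P^2}\delta^{j(p-4m)}$, there are $a\in\{1,2\}$, a matrix $Z$ with columns in $V$, and a projection $H$ such that
\begin{equation}\label{eq:one}
QZ=\iota_aH,\qquad\|Z\|\le3/\delta,\qquad\rank H>m-j .
\end{equation}

Choose an orthonormal basis $(v_i,v_i')$ of $V$ that diagonalizes the quadratic form $(v,v')\mapsto\|v\|^2$. The $v_i$ are mutually orthogonal, and so are the $v_i'$. Hence all the vectors $G_1v_i$ and $G_2v_i'$ are independent. Let $I_1=\{i:\|v_i\|^2\ge\frac12\}$, and let $I_2$ be its complement.

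Let $X=(G_1v_i)_{i\in I_1}$. Let $\Theta$ have as columns an orthonormal basis of the kernel of $(G_2v_i')_{i\in I_1}$. It has $q\ge|I_1|-m$ columns and is independent of $X$. Call $I_1$ \emph{bad} if $\|X\|\le3\sqrt P$ and $\|F^\top X\Theta\|\le\delta\sqrt P$ for some $F\in\R^{m\times j}$ with orthonormal columns.

Such matrices $F$ have a $\delta$-net in operator norm of size at most $(3/\delta)^{mj}$. If $I_1$ is bad, some $F$ in the net satisfies $\|F^\top X\Theta\|_F^2\le16\delta^2Pj$. Given $F$ and $\Theta$, the rows of $F^\top X\Theta$ are independent centered Gaussian vectors with covariance at least $I_q/2$. Therefore $\E\exp(-\|F^\top X\Theta\|_F^2/\delta^2)\le\delta^{qj}$, and Markov's inequality gives
\[
\Pr(I_1\text{ is bad})\le(3/\delta)^{mj}e^{16Pj}\delta^{j(|I_1|-m)}\le e^{18P^2}\delta^{j(|I_1|-2m)} .
\]
Define badness of $I_2$ with the views exchanged. The two events are independent, so both occur with probability at most $e^{36P^2}\delta^{j(p-4m)}$.

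Suppose that $\mathcal E$ holds and, say, $I_1$ is not bad. Let $H_0$ project onto the left singular vectors of $X\Theta$ with singular value above $\delta\sqrt P$. Then $\rank H_0>m-j$. Let $V_1$ have the basis vectors indexed by $I_1$ as columns, and put $Z_0=V_1\Theta(X\Theta)^+H_0$. Then $\|Z_0\|\le1/(\delta\sqrt P)$ and $\operatorname{diag}(G_1,G_2)Z_0=\iota_1H_0$. If $H$ projects onto the range of $S_1^{-1}H_0$, then $Z=Z_0S_1H$ satisfies \eqref{eq:one}.

\textbf{Step 2: one slice.} Apply Lemma~\ref{lem:net} with $n=P+p$ and $k=\lfloor(\beta+\gamma)mp\rfloor$, and with $\lceil\gamma m\rceil$ and $\gamma\nu\delta/3$ in place of its $j$ and $\delta$. Admissibility ensures $n\le k\le mp$. The set has at most $(C\delta^{-1}\log\delta^{-1})^k$ elements, where $C$ depends only on $\eps,\nu,P/m$. For each element of rank at most $P$, fix a $p$-dimensional subspace of its kernel.

We have $j(p-4m)\ge(\beta+4\gamma)(1-2\gamma)mp\ge k+\gamma mp$. So the exceptional events of Step 1 for these subspaces have total probability at most
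\[
\big(e^{36(P/m)^2}\,C\,\delta^\gamma\log\delta^{-1}\big)^{mp}.
\]
This is at most $e^{-mp}\le e^{-P}$ for some $\delta$ depending only on $\eps,\nu,P/m$. Assume from now on that $\mathcal E$ holds and that none of these events occurs.

Let $W'\in\R^{P\times n}$ be $k$-sparse, with row space projection $\Pi=\Pi_0+E+F$. Take $a,Z,H$ from \eqref{eq:one}, with $\Pi_0Z=0$. Let $H'$ project onto $\operatorname{range}H\cap\ker(EZ)$, and put $Z'=(I-\Pi)ZH'$. Since $\Pi ZH'=FZH'$ and $\rank E\le4\gamma m$,
\begin{equation}\label{eq:slice}
W'Z'=0,\quad\|Z'\|\le3/\delta,\quad\|QZ'-\iota_aH'\|\le\gamma\nu,\quad\tr(I-H')\le(\beta+9\gamma)m .
\end{equation}

\textbf{Step 3: all slices.} Let $\|W\|_0\le\beta\Delta=\beta Rmp$. By Markov's inequality, at least $\gamma R$ of the $R$ slices of $W$ are $k$-sparse. Hence a set $T$ of at least $\gamma R/2$ slices satisfies \eqref{eq:slice} with the same $a$, and with witnesses $Z_t',H_t'$.

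Let $\bar Z$ equal $\sqrt R\,Z_t'/|T|$ on each slice $t\in T$ and zero elsewhere, and let $\bar H$ be the average of the $H_t'$. Then
\[
W\bar Z=0,\qquad\|\bar Z\|^2\le18/(\gamma\delta^2),\qquad\|\Lambda\bar Z-\iota_a\bar H\|\le\gamma\nu .
\]
We have $0\preceq\bar H\preceq I$, and at most $(\beta+9\gamma)m/(1-\gamma)\le(\beta+\eps)m$ eigenvalues of $\bar H$ are below $\gamma$. Let $H$ project onto the remaining eigenvectors. Then $Z=\bar Z\bar H^+H$ satisfies \eqref{eq:blind} with $M=5\gamma^{-3/2}/\delta$.
\end{proof}

On the event of Lemma~\ref{lem:blind}, we obtain the following criterion.
\begin{quote}
$(*)$ If $\ell\ge\alpha$ on $\mathcal C_1\cap\mathcal C_2$ and $\ell\ge\mu$ on $\mathcal C_2$, then every matrix in $\mathcal C_2$ is $(\alpha,\mu)$-trapped at budget $\beta\Delta$.
\end{quote}
Indeed, $\mathcal C_1$ and $\mathcal C_2$ cut $\{\ell<\alpha,\ \|W\|_0\le\beta\Delta\}$ into two disjoint relatively closed sets. Below we always take $c\le\beta$, so that $s\le\beta\Delta$.

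\section{Missing Proofs for Section \ref{sec:lin}}\label{app:lin}

\subsection{Proof of Theorem \ref{thm:lin-up}}
Neuron $i$ has output vector $u_i\in\R^m$, row $w_i\in\R^d$ and \emph{size} $\|w_i\|_0$. The product of a group of neurons is $\sum_iu_iw_i^\top$. The next lemma is the usual argument for freeing neurons \cite{nguyen,venturi}, with the supports recorded.

\begin{lemma}\label{lem:group}
Consider a group of at least $2m$ neurons and a set $\Omega$ of inputs. Any two settings with the same product $C$ and with rows supported in $\Omega$ are joined by a path of such settings.
\end{lemma}

\begin{proof}
We join every setting to the \emph{standard} one, in which the first $m$ neurons have output vectors $e_1,\dots,e_m$ and the rows of $C$, and all others vanish. Choose $m$ neurons whose output vectors span all the output vectors. Move the rows linearly to a setting with the same product in which only these neurons have non-zero rows.

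A neuron with a zero row can copy the output vector of another neuron and then take over its row along a segment. So we may assume that only neurons $m+1,\dots,2m$ have non-zero rows. Give the first $m$ neurons the output vectors $e_1,\dots,e_m$, move the rows linearly to the standard ones, and set the unused output vectors to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin-up}]
Let $A_0$ and $A_*$ be the products of the two networks. Sort the initial neurons by increasing size. The first $2m$ form the \emph{workspace}, the next $q=\min(p,P-3m)$ are \emph{hosts}, and the rest are \emph{passive}. The workspace has total size at most $2ms/P$, and the hosts have total size at most $(p+2m)s/P$. There are at least $m$ passive neurons, so each host has size at most $s/m$.

Assign the $q$ largest teacher neurons $(u_i^*,w_i^*)$ to the hosts. If $q<p$, then $P<p+3m\le2p$ and $p-q\le3m$. The leftover teacher neurons thus have total size at most $3ms/p\le6ms/P$. Let $C_*$ be their product.

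\textbf{Step 1.} Bring the workspace to its standard setting. Its first $m$ neurons can now contribute any matrix $C$ at the cost of $\|C\|_0$ weights. At present $C=C_0$, the original product of the workspace.

\textbf{Step 2.} The loss is a sum of convex functions of the rows of the product. Let $D$ be the coordinate projection onto the $\lceil m/2\rceil$ outputs that improve most from $A_0$ to $A_*$. Their total improvement $\eta$ is positive. Fix a small $t>0$. For $\tau\in[0,1]$, put $a=\min(2\tau,1)$ and $b=\max(\tau,\frac12)$, so that $ab=\tau$. Multiply the passive output vectors by $I-\tau D$, give host $i$ the row $w_i+ta\,w_i^*$ and the output vector $v_i=(I-D)u_i+(b/t)Du_i^*$, and set
\[
C=(I-\tau D)C_0+\tau DC_*+\sum_{\text{hosts}}D\big((1-\tau)u_i-(b/t)u_i^*\big)w_i^\top .
\]
The product of the network is
\[
A(\tau)=(I-\tau D)A_0+\tau DA_*+ta\,(I-D)\sum_{\text{hosts}}u_iw_i^{*\top}.
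\]
In particular $A(0)=A_0$, and the setting at $\tau=0$ is reached at constant product by moving $C$ and the $v_i$ linearly. At time $\tau$, the loss of the selected outputs has fallen by at least $\tau\eta$, and that of the others has risen by $O(t\tau)$. For small $t$, the loss never exceeds its initial value.

\textbf{Step 3.} Treat the hosts one at a time. Move the row of host $i$ linearly from $w_i+tw_i^*$ to $tw_i^*$, while adding $v_iw_i^\top$ to $C$ at the same rate. The product is constant. The coefficient of $w_i^\top$ in $C$ changes from $-Du_i^*/t$ to $(I-D)u_i$.

\textbf{Step 4.} Move simultaneously and linearly $v_i$ to $u_i^*/t$, $C$ to $C_*$, and the passive output vectors to zero. The product follows the segment from $A(1)$ to $A_*$, so convexity bounds the loss. Rescale the hosts and set the passive rows to zero. If $q<p$, apply Lemma~\ref{lem:group} to the $3m$ neurons that are not hosts, to obtain the leftover teacher neurons.

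\textbf{The budget.} The two uses of Lemma~\ref{lem:group} need at most $s+4m^2s/P$ and $s+18m^2s/P$ weights in total. In between, the rows outside the workspace need at most $2s$, and the terms with $C_0$ and $C_*$ need at most $8m^2s/P$. Each $w_i$ occurs in at most $\lceil m/2\rceil$ rows of $C$, except for the host being treated in Step 3, which costs at most $m\cdot s/m=s$. Finally,
\[
3s+\frac{8m^2s}P+\frac{m+1}2\cdot\frac{(p+2m)s}P\le\frac\Delta2+B_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin-low}}
\begin{proof}
Apply Lemma~\ref{lem:blind} with $\eps'=\eps/6$ in place of $\eps$ and with $\nu=\eps'\sqrt\lambda/4$. Fix $Q_1,Q_2$ for which its conclusion holds. Put $K=2M/\eps'$ and $\rho=\sqrt{1-\lambda}$. For independent standard Gaussian vectors $y,\xi\in\R^m$ and $\zeta\in\R^d$, define
\[
z=(z_1,z_2)=(\rho y+\sqrt\lambda\,\xi,\ y),\qquad x=\Lambda^\top z+K(I-\Lambda^\top\Lambda)\zeta .
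\]
The covariance of $x$ has eigenvalues $1\pm\rho$ and $K^2$, and $1-\rho\ge\lambda/2$. This bounds the condition number. The network $(Q_2,W_*)$ outputs $y$. The network $(\rho Q_1,W_0)$ outputs $\rho z_1$, and $y-\rho z_1\sim\mathcal N(0,\lambda I)$ is independent of view 1. This proves 1) and 2).

For any $W$, Gaussianity gives $\E[y\mid Wx]=Ax$ with $A=UW$ for some $U$. Write $A=E\Lambda+A_\perp$, where $E=(E_1,E_2)$ and $A_\perp\Lambda^\top=0$. The term $A_\perp x$ is independent of $z$, so $m\ell(W)\ge\E\|y-Ez\|^2$. Also $\mathrm{Cov}(Ax)\preceq I$, which yields $\|E\|\le\sqrt{2/\lambda}$ and $\|A_\perp\|\le1/K$. If $W\in\mathcal C_a$ with witnesses $Z,H_a$, then $AZ=0$, and hence
\[
\|E_aH_a\|\le\nu\sqrt{2/\lambda}+M/K\le\eps' .
\]

Let $W\in\mathcal C_1\cap\mathcal C_2$. Let $J$ project onto the orthogonal complement of the ranges of $E_1(I-H_1)$ and $E_2(I-H_2)$. Then $\rank J\ge(1-2\beta-2\eps')m$, and $JEz$ has $L^2$ norm at most $2\eps'\sqrt m$. Applying $J$ to $y-Ez$ gives $\sqrt{\ell(W)}\ge\sqrt{\rank J/m}-2\eps'$. Hence $\ell(W)\ge1-2\beta-6\eps'$.

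If only $W\in\mathcal C_2$ is known, let $J$ project onto the orthogonal complement of the range of $E_2(I-H_2)$. Then $\rank J\ge(1-\beta-\eps')m$ and $\E\|J(y-E_1z_1)\|^2\ge\lambda\rank J$. The same argument gives $\ell(W)\ge\lambda(1-\beta)-3\eps'$. Now $(*)$ proves 3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:init}}
\begin{proof}
Adding up the weights on the copies of each input is a continuous map that preserves $\ell$ and does not increase $\|W\|_0$. Let $\bar W$ be the image of $W$. By the preceding proof, it suffices to show that $\bar W\in\mathcal C_2$ and that a linear head has loss at most $\lambda+\eps$.

Fix a small $\eta>0$. Choose $k$ and then $D$ so that $(1-\eta/2)^k+k/D\le\eta$. Reveal the neurons in order, and let $V\subset\R^P$ be the span of the revealed rows of $\bar W$ that avoid view 2. While $\dim V<(1-\eta)P$, at least $\eta P$ coordinate vectors lie outside $V$, so the next neuron enlarges $V$ with probability at least $1-\eta$. The final codimension of $V$ therefore has expectation at most $2\eta P$. The expected number of coordinates of view 2 used by some neuron is at most $\eta P$.

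Let $\Pi_1$ project onto $V^\perp$, and $\Pi_2$ onto these coordinates. The matrices $Q_a$ are uniform and independent of $W$, so $\E\tr(Q_a\Pi_aQ_a^\top)\le2\eta m$. With probability at least $1-2\sqrt\eta$, both traces are at most $2\sqrt\eta\,m$.

A linear head can then apply $\rho Q_1(I-\Pi_1)$ to view 1, with loss at most $\lambda+2K^2\sqrt\eta$. Let $H$ project onto the eigenvectors of $Q_2\Pi_2Q_2^\top$ with eigenvalue at most $\nu$. Its rank is at least $(1-2\sqrt\eta/\nu)m$. The matrix $Z=(I-\Pi_2)Q_2^\top H$, placed in view 2, satisfies the first three conditions in \eqref{eq:blind} for $\bar W$. Taking $\eta$ small and then $m$ large completes the proof.
\end{proof}

\section{Missing Proofs for Section \ref{sec:nl}}\label{app:nl}

\subsection{Proof of Theorem \ref{thm:nl-up}}
\begin{proof}
Divide the neurons of $(U_0,W_0)$ and $(U_*,W_*)$ as in the proof of Theorem~\ref{thm:lin-up}, and carry out its Step 1 with $\tau=0$. Move the host rows $w_i$ linearly to zero, while adding $\sum_iu_iw_i^\top$ to $C$ at the same rate. Set the columns of $U$ at the hosts to zero. Then give the hosts the rows $w_i^*$, and give the $m$ unused workspace neurons the rows of $C_*$. Throughout, $UW=U_0W_0$.

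Since $\tau=0$, we may move $U'$ freely. Give it the columns $u_i^*$ at the hosts, $e_1,\dots,e_m$ at the neurons holding $C_*$, and zero elsewhere. Now $U'W=U_*W_*$, and we raise $\tau$ to $1$. From then on $U$ has no effect. Set the passive rows and $C$ to zero, and recover the leftover teacher neurons by Lemma~\ref{lem:group}.

The uses of that lemma cost the same as before. At all other times,
\[
\|W\|_0\le2s+8m^2s/P+m(p+2m)s/P\le\Delta+B_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:nl-low}}
\begin{proof}
Apply Lemma~\ref{lem:blind} with $\eps'=(1-\beta)/2$ in place of $\eps$ and with $\nu=\frac12$. Fix $Q_1,Q_2$ for which its conclusion holds. The projections in \eqref{eq:blind} have rank at least $\eps'm$. Put $K=2M^2$ and $\eta=2^{-\eps'm/4}$. Since $m\ge1/c$, we can make $\eta$ as small as we wish by decreasing $c$.

The components of $(z_1,z_2)=\Lambda x$ are independent standard Gaussian vectors. Define
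\[
y=\sqrt{1-\lambda}\,\varphi(z_1)+\sqrt\lambda\,\varphi(z_2),\qquad\varphi(z)=\sqrt2\cos(K\|z\|^2).
\]
For a Gaussian vector $z$ with any mean and with covariance $\Sigma$, and for real $\omega$,
\begin{equation}\label{eq:char}
\big|\E e^{\mathrm i\omega\|z\|^2}\big|\le\det(I+4\omega^2\Sigma^2)^{-1/4}.
\end{equation}
Indeed, in one dimension, with mean $\mu$ and variance $v$, the expectation is $(1-2\mathrm i\omega v)^{-1/2}\exp\big(\mathrm i\omega\mu^2/(1-2\mathrm i\omega v)\big)$, and the exponential has modulus at most one. The general case follows by diagonalizing $\Sigma$.

Taking $\Sigma=I$ gives $|\E\varphi(z_a)|\le\sqrt2\eta$ and $|\E\varphi(z_a)^2-1|\le\eta$. Hence $\E y^2=1+O(\eta)$. The networks $\sqrt\lambda\,\varphi(Q_2W_*x)$ and $\sqrt{1-\lambda}\,\varphi(Q_1W_0x)$ have losses $1-\lambda+O(\eta)$ and $\lambda+O(\eta)$. This proves 1) and 2).

Now let $W\in\mathcal C_a$ with witnesses $Z,H$. Let $\Pi$ project onto $\ker W$, and put $\Lambda_a=\iota_a^\top\Lambda$. Given $Wx$, the vector $z_a$ is Gaussian with covariance $\Sigma=\Lambda_a\Pi\Lambda_a^\top$. For a unit vector $v$ in the range of $H$,
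\[
\tfrac12\le v^\top\Lambda_aZv=v^\top\Lambda_a\Pi Zv\le M\|\Pi\Lambda_a^\top v\| .
\]
So $\Sigma$ has at least $\eps'm$ eigenvalues that are at least $1/(4M^2)$. By \eqref{eq:char}, $|\E[\varphi(z_a)\mid Wx]|\le\sqrt2\eta$ almost surely.

Finally, $\ell(W)=\E y^2-\E\big(\E[y\mid Wx]^2\big)$. On $\mathcal C_1\cap\mathcal C_2$, both summands of $y$ have conditional expectation $O(\eta)$, so $\ell\ge1-O(\eta)$. On $\mathcal C_2$, the $L^2$ norm of $\E[y\mid Wx]$ is at most $\sqrt{(1-\lambda)(1+\eta)}+\sqrt2\eta$, so $\ell\ge\lambda-O(\eta)$. Criterion $(*)$ proves 3).
\end{proof}

\end{document}
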